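# Where the Barrier Path Ends: PSPACE-Hardness in Quadratic Programming and Bimatrix Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The barrier path of a strictly convex quadratic program ends at a point that can be computed in polynomial time. We prove that locating the end is PSPACE-hard for box-constrained programs with one negative eigenvalue, if one barrier weight may be exponentially large. With equal weights and many negative eigenvalues, it is PSPACE-hard even for polynomially bounded integer data. For bimatrix games with costs in $[1,1.1]$, Megiddo's paths converge to equilibria from almost every sufficiently large starting point. Computing their limit is PSPACE-hard, and so is computing the limiting logit equilibrium.

## §1. Introduction

Megiddo [16] described the weighted logarithmic barrier paths of linear programming and extended them to quadratic programs, complementarity problems and bimatrix games. In the convex case the paths yield polynomial algorithms [13, 17]. Bounds for sufficient matrices, which depend on the handicap, are still being improved [14], and existence of paths is known more widely [12]. Megiddo observed that in general the parameter $\mu$ need not be monotone along a path, and he left open the convergence of the paths for games. We ask here how hard it is to tell where a path ends.

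A hardness result for finding *some* solution does not answer this question. Finding some Karush–Kuhn–Tucker (KKT) point of a box-constrained quadratic program is CLS-complete [6]. Global minimization is NP-hard with one negative eigenvalue [19], but its decision version stays in NP [22]. We show that locating the end of the path is PSPACE-hard in each of the following settings.

1. The program has at most one negative eigenvalue. One weight is exponentially large and the others equal 1.
2. The parameter $\mu$ decreases monotonically, and the path consists of nondegenerate local minimizers of the barrier function. Again one weight is large, but there are many negative eigenvalues.
3. The weights are equal, or have ratio at most $\sqrt N$ in dimension $N$, and the data are polynomially bounded integers. There are many negative eigenvalues. The same instance works for any barrier applied to every variable separately, and it tolerates small perturbations.
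4. The problem is a bimatrix game, and the path is any continuous path from the uniform profile to an equilibrium on which worse strategies never get more probability than better ones. A weighted version covers Megiddo's paths.

The closest earlier work is by Goldberg, Papadimitriou and Savani [10], who built on [18]. They proved PSPACE-completeness for the Lemke–Howson solutions and for homotopies that deform a game or a Brouwer map; see [9] for the planar case. They left open the limiting logit equilibrium of McKelvey and Palfrey [15], where the game is fixed and the responses sharpen. The fourth result gives hardness for that problem. There are also PSPACE-completeness results for pivoting rules [1, 7] and for local search [20]. With polynomially bounded data, however, descent methods reach an approximate KKT point in polynomial time, so the third result needs a different mechanism.

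Several ingredients are borrowed. Evaluating a formula by a narrow maze is an idea of Barrington, Lu, Miltersen and Skyum [2]. Graded penalties simulate circuits in [6]. Computing with clocked potential wells goes back to Keyes and Landauer [11]. The matching-pennies device for games is from [4].

Section 2 states the results on quadratic programs. Section 3 treats one negative eigenvalue. Section 4 builds a reversible computer from a quadratic function, and Section 5 drives it with equal weights. Section 6 deals with games.

## §2. On Barrier Paths and Their Ends

Let $f$ be a quadratic polynomial with gradient $g$, and consider

$$\text{(QP)}\qquad \text{Minimize } f(x)\quad\text{subject to } 0\le x_i\le 1\quad(i=1,\dots,N).$$

Given weights $w_i>0$, the barrier function is

$$f(x)-\mu\sum_i w_i\big(\ln x_i+\ln(1-x_i)\big).$$

Its stationary points are the solutions of

$$\text{(O)}\qquad g_i(x)=\mu w_i\Big(\frac1{x_i}-\frac1{1-x_i}\Big)\qquad(i=1,\dots,N).$$

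Equivalently, $x_i=\rho(g_i/(\mu w_i))$, where $\rho$ is the decreasing inverse of $\xi\mapsto 1/\xi-1/(1-\xi)$. Note that $\rho(-s)=1-\rho(s)$, and that $s\rho(s)=1-\rho(s)/(1-\rho(s))$ is increasing and less than 1.

A *barrier path* is a continuous curve of solutions $(x,\mu)$ which leaves the center of the cube at $\mu=\infty$ and converges to a point with $\mu=0$. That point is its *end*, and it is a KKT point. We do not assume that the path is unique. Our results apply to all branches.

**Proposition 2.1.** *A barrier path always exists.*

*Proof.* Browder's theorem states that the fixed points of a continuous family of self-maps of a cube, indexed by a closed interval, contain a connected set meeting both ends of the interval. Apply it with the parameter $1/\mu$. The component of the center then contains points with arbitrarily small $\mu$. This component is semialgebraic, so it is path connected, and the curve selection lemma [5] supplies a limit at $\mu=0$. ∎

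Throughout, $\Phi$ is a closed quantified Boolean formula. Deciding its truth is PSPACE-complete. We say that $x$ *answers* $\Phi$ if $x_1>2/3$ when $\Phi$ is true and $x_1<1/3$ when it is false. All constructions take polynomial time and produce rational data.

**Theorem 2.2.** *From $\Phi$ one can construct a program* (QP) *whose Hessian has at most one negative eigenvalue, and weights all but one of which equal 1, such that the end of every barrier path answers $\Phi$.*

**Theorem 2.3.** *From $\Phi$ one can construct a program* (QP) *and weights, all but one of which equal 1, with the following properties. The barrier path is unique and is the graph of a smooth function of $\mu$. The Hessian of the barrier function is positive definite along it. Its end answers $\Phi$.*

For the next theorem only the order of the coordinates matters. Call $x$ *$\kappa$-ordered* if

$$g_i>\kappa g_j>0\ \Rightarrow\ x_i\le x_j,\qquad g_i<\kappa g_j<0\ \Rightarrow\ x_i\ge x_j .$$

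A *$\kappa$-ordered path* is a continuous path of such points from a point with equal coordinates to a KKT point. Barrier paths are $\kappa$-ordered if $w_i/w_j\le\kappa$ for all $i,j$. This remains true when $\rho$ is replaced by any decreasing function, for example the one given by the entropy.

**Theorem 2.4.** *From $\Phi$ one can construct a program* (QP) *in $N$ variables, with integer coefficients bounded by a polynomial in $N$, such that:*

(i) *The end of every $\sqrt N$-ordered path answers $\Phi$.*

(ii) *Along every logarithmic barrier path with weight ratio at most $\sqrt N$, the parameter $\mu$ alternately falls and rises by a factor of 2 at least $2^{N^c}$ times, where $c>0$ is an absolute constant.*

*Both assertions survive changing every coefficient by at most 1.*

We write $[\xi]$ for the nearest point to $\xi$ in $[0,1]$, and apply this componentwise. The following estimate holds for a variable of weight 1 in (O):

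$$g_i=M(x_i-\ell),\ M>0\quad\Longrightarrow\quad |x_i-[\ell]|\le\sqrt{\mu/M}. \tag{1}$$

Indeed, if $\Delta=x_i-[\ell]>0$ then $M\Delta\le g_i\le\mu/x_i\le\mu/\Delta$. The other sign is symmetric.

Call $x$ and $g$ *$\varepsilon$-complementary* if $g_i>\varepsilon$ implies $x_i\le\varepsilon$, and $g_i<-\varepsilon$ implies $x_i\ge1-\varepsilon$. When $\varepsilon=0$ we say *complementary*. Variables of weight 1 in (O) are $\sqrt\mu$-complementary to their derivatives. The *rounding* of an $\varepsilon$-complementary pair is

$$\hat x=[x-g],\qquad d=\hat x-(x-g).$$

It is complementary, it depends continuously on $(x,g)$, and

$$\|\hat x-x\|_\infty=\|d-g\|_\infty\le\varepsilon. \tag{2}$$

## §3. One Negative Eigenvalue

A variable with a large weight measures $\mu$ accurately. We use it as the input of a circuit.

Consider a function $c(\theta)$ on $[0,1]$ computed by affine operations, minima and maxima. After scaling, the circuit takes the form

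$$z_i=[L_i(\theta,z_1,\dots,z_{i-1})],$$

where the $L_i$ are affine and $c$ is an affine function of $z$.

**Lemma 3.1.** *Given such a circuit, a quadratic polynomial $E(x,c)$ and positive rationals $\eta,S,\mu_1$, one can compute positive $\Omega$, $M_i$ and a weight for $\theta$ so that the following holds. Give all other variables weight 1, and let*

$$f=\tfrac12\Omega(\theta-2)^2+\tfrac12\sum_iM_i(z_i-L_i)^2+E(x,c(z)).$$

(i) *At solutions of* (O) *with $\mu\le S$, we have $\|c(z)-c(\theta)\|_\infty\le\eta$.*

(ii) *At solutions with $\mu\ge\mu_1$ we have $\theta<0.6$. Moreover, $\theta\to1$ as $\mu\to0$.*

(iii) *Suppose the Hessian of $f$, or of the barrier function, is at least $\frac12I$ on some set of $x$-variables. Then it is positive definite on that set together with $\theta$ and $z$.*

*Proof.* We have $\partial f/\partial z_i=M_i(z_i-L_i)+b_i$, where $|b_i|$ is bounded in terms of $E$ and the later $M_j$. By (1),

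$$|z_i-[L_i]|\le |b_i|/M_i+\sqrt{S/M_i}.$$

The circuit amplifies errors by a factor independent of the $M_i$. Choosing the $M_i$ from last to first therefore gives (i). Each choice adds polynomially many bits.

Next take $\Omega$ so large that $-\frac52\Omega\le\partial f/\partial\theta\le-\frac12\Omega$ on the cube, and give $\theta$ the weight $10\Omega/\mu_1$. Since $\rho(-1/4)<0.6$, we obtain (ii).

Let $\Gamma$ bound the norm of the Hessian of $E(x,c(z))$. The linear part of $(\theta,z)\mapsto(\theta,z-L)$ is invertible. We may thus also require that the first two terms of $f$ have Hessian greater than $(\Gamma+2\Gamma^2)I$ in $(\theta,z)$. Then (iii) follows from $\frac12s^2-2\Gamma st+2\Gamma^2t^2\ge0$. ∎

We now express $\Phi$ by the motion of a token on the integers. A *move* $i\to i\pm1$ displaces the token if it is at the *source* $i$, and otherwise leaves it in place.

View $\Phi$ as a complete binary tree of ANDs and ORs, of height $d-1\ge1$. To a subtree of height $h$ we assign a word of moves with sources in $[-h,h]$. The word takes 0 to $h+1$ if the subtree is true and to $-h-1$ if it is false. A leaf gives one move, $0\to1$ or $0\to-1$. An OR of two subtrees gives, in order:

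- the word of the first subtree;
- the move $h\to h+1$, and the moves $-h\to-h+1\to\dots\to0$;
- the word of the second subtree;
- the moves $h\to h+1$ and $-h\to-h-1$.

For an AND, reverse the signs in the second and fourth items. The stated property follows by induction. The length of a word depends only on its height, so the $k$th move can be found in polynomial time by descending the tree. Let $\ell$ be the length of the whole word. It takes 0 to $\pm d$.

*Proof of Theorem 2.2.* Put $n=4d+5$ and $v=nx_1$. Introduce variables $y_0,\dots,y_{n-1}$ and controls $s_0,\dots,s_{n-1}\in[0,1]$, and let

$$E=\frac{v^2}2+\frac v8+\sum_j\Big(\frac{y_j^2}2-y_j\big(v-j+\tfrac14s_j\big)\Big).$$

If each $y_j$ minimizes $E$, then $\partial E/\partial v$ equals

$$\Psi=\frac18-\sum_j\Big(\big[v-j+\tfrac14s_j\big]-[v-j]\Big),$$

because $\sum_j[v-j]=v$. Every term of the sum is nonnegative, and we have two facts.

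(a) If $\Psi<1/8$, then $j-\frac14<v<j+1$ for some $j$ with $s_j>0$.

(b) If $s_j=\dots=s_{j'}=1$, then $\Psi\le-1/8$ for $j\le v\le j'+\frac34$.

*The controls.* They are functions of a time $t\in[-2,\ell]$. We let $t=-2$ for $\theta\le0.6$, let $t=\ell$ for $\theta\ge0.9$, and interpolate linearly.

Token position $i$ is represented by the index $j_0+2i$, where $j_0=2d+2$. The odd index between two positions is their *bridge*. We always keep $s_0=s_{j_0}=1$ for $t\le0$, and $s_0=1$ thereafter.

At $t=-2$, the controls $s_0,\dots,s_{j_0}$ equal 1 and the others equal 0. During $[-2,-1]$, the controls $s_1,\dots,s_{j_0-1}$ decrease linearly to 0. During $[-1,0]$, the controls of all other positions increase linearly to 1. Call the resulting pattern the rest pattern.

Move $k$, for $0\le k<\ell$, occupies $[k,k+1]$. Let

$$A(t)=\big[\,2-8\operatorname{dist}(t-\tfrac38,\mathbb Z)\,\big].$$

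During the move, its bridge has control $A(t)$ and its source has control $1-A(t-\frac14)$. All other controls follow the rest pattern. In terms of $t-k$, the bridge is positive on $(\frac18,\frac58)$ and equals 1 on $[\frac14,\frac12]$. The source equals 1 on $[0,\frac38]$ and vanishes on $[\frac12,\frac34]$.

These controls have a circuit of polynomial size. The distance to $\mathbb Z$ is computed by $O(\log\ell)$ foldings $\xi\mapsto|\xi-a|$. Both pulses vanish unless the fractional part of $t$ lies in $[\frac18,\frac78]$. In that range the binary digits of $\lfloor t\rfloor$ are obtained exactly, by repeatedly computing $[8(t-2^i)]$ and subtracting $2^i$ times the result. Boolean gates then identify the source and the bridge. We keep these gates in $[0,1]$ and take the minimum of each indicator with its pulse.

Apply Lemma 3.1 with $\eta=\sqrt{\mu_1}=1/(200n)$ and $S=\mu_1$. The Hessian in $y$ is the identity. By (iii), $f$ is strictly convex on the hyperplane $x_1=0$, so it has at most one negative eigenvalue.

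*The path.* Consider a barrier path after its last visit to $\mu=\mu_1$. By (1) and (i), $\partial E/\partial v$ is within $1/100$ of $\Psi(v,t)$. If $\Psi\ge1/16$, equation (O) forces $v\le20n\mu\le\frac12$, where $\Psi\le-1/8$ by (b). If $\Psi\le-1/16$, it forces $v\ge n-\frac12$, where $\Psi=1/8$ by (a). Hence $|\Psi|<1/16$ on this part of the path.

Define a continuous marker $v^-(t)$ that follows the token from position 0. It stays at $j+\frac12$, where $j$ is the index of the token. When the token is displaced by move $k$, the marker crosses the bridge during $[k+\frac14,k+\frac38]$. By (b), $\Psi(v^-(t),t)\le-1/8$, so the path never meets the marker.

At $\mu=\mu_1$ we have $t=-2$, and (b) gives $v>v^-$. Thus $v>v^-(t)$ throughout, however often $t$ reverses direction. At the last moment when $t=-1$, only $s_0$ and $s_{j_0}$ are positive. The index in (a) is then $j_0$.

For $t\ge-1$, attach a label to every index with a positive control. Index 0 has a label of its own. A position is labeled by the place where a token starting there would finish under the remaining moves. Here move $k$ counts as remaining until time $k+\frac58$. A bridge receives the label of the destination of its move.

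The label of an index can change only when that index is a source, at time $k+\frac58$, and its control vanishes near that time. Adjacent indices with positive controls have equal labels. Nonadjacent indices have disjoint intervals in (a). Therefore (a) assigns a locally constant label to the points of the path.

This label is the final position of a token starting at 0. At $t=\ell$, the end of the path consequently lies in the interval of index $4d+2$ if $\Phi$ is true, and of index 2 otherwise. It answers $\Phi$. ∎

## §4. A Reversible Computer

We use Bennett's theorem [3] that every language in PSPACE is decided by a reversible Turing machine in polynomial space.

Run such a machine on $\Phi$ for $T=2^m$ steps, where $m\ge|\Phi|$ is a sufficiently large polynomial. Let the machine idle after halting. Append to its configuration a step counter, an idle counter and three leading marker bits. This gives distinct strings $u_0,\dots,u_T$ and circuits $F,P$ with

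$$F(u_j)=u_{j+1},\qquad P(u_{j+1})=u_j .$$

Arrange that the first bit is 1 exactly for $j=0$ and $j=T$, and that $u_T$ begins with 110 exactly when $\Phi$ is true.

The transformation

$$(u,0)\mapsto(u,F(u))\mapsto(u\oplus P(F(u)),F(u)),$$

followed by a swap, takes $(u_j,0)$ to $(u_{j+1},0)$. It can be carried out by Toffoli gates [21], using work bits that are restored and two bits equal to 1. Pad this circuit with identity gates so that its length $L$ is divisible by 3 and its first gate is an identity on the three marker bits.

Arrange $L$ registers in a ring. In one step, pass the content of each register through the corresponding gate into the next register. Initially the first register holds $u_0$ with its auxiliary bits, and the others are zero. Toffoli gates preserve zero registers.

After padding with idle bits, a step is a permutation $\pi$ of $\{0,1\}^{3n}$ of a simple form. It applies a bijection of $\{0,1\}^3$ to each of $n$ triples, and then permutes the bit positions along *wires*. Put $3J=LT$. The successive strings $s_0,\dots,s_{3J}$ are distinct. Their first bit, the *flag*, is 1 exactly in $s_0$ and $s_{3J}$. The first triple of $s_{3J}$ is 110 exactly when $\Phi$ is true.

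We store these strings in three *layers*, indexed modulo 3. Each layer has $n$ *cells*, one for each triple. Each cell has eight variables, called *rails*, one for each value of the triple. Let $R_k$ be the set of rails that spell $s_k$ in layer $k$, and put $R_{-1}=R_{3J+1}=\emptyset$. Let $x_1$ be rail 110 of the first cell in layer 0.

Take a rail $r$ in one layer and a rail $r'$ in the next. Let $m_{rr'}$ count the wires from the cell of $r$ to the cell of $r'$ on which the output for $r$ agrees with $r'$. Let $X_l$ be the sum of the rails of layer $l$. With $C=8000$, define

$$E(x,c)=\frac12\sum_rx_r^2+3C\sum_{\{r,r'\}\text{ in one cell}}x_rx_{r'}-16\sum m_{rr'}x_rx_{r'}-8\sum_{r\in R_0}x_r-\sum_{l=0}^2c_lX_l .$$

The third and fourth terms contribute between $-392$ and $0$ to the derivative in a rail. We call the absolute value of this contribution its *reward*.

The vector $c$ is the *clock*, and it will always satisfy $c_l\le5C/2$. Layer $l$ is *closed* if $c_l\le-400$ and *locked* if $c_l\ge400$. The clock *suits stage $k$* in the following cases:

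- $k=-1$, and layers 1 and 2 are closed;
- $0\le k<3J$, layer $k+2$ is closed, and another layer is locked;
- $k=3J$, layers 1 and 2 are closed, and layer 0 is locked.

We say that $x$ *conforms to stage $k$* if all positive rails lie in $R_k\cup R_{k+1}$.

**Lemma 4.1.** *Let $x,d$ be complementary, with $\|d-\nabla_xE(x,c)\|_\infty\le3$.*

(i) *Every rail of a closed layer has $d_r\ge1$, and hence $x_r=0$.*

(ii) *Suppose the clock suits stage $k$ and $x$ conforms to it. Then $d_r\ge1$ outside $R_k\cup R_{k+1}$. The rails of $R_k\cup R_{k+1}$ in a locked layer have $d_r\le-1$, and hence $x_r=1$.*

(iii) *If the clock suits both $k$ and $k+1$, then $x$ conforms to one exactly when it conforms to the other.*

*Proof.* For (i), $d_r\ge400-392-3$. In (iii) only layer $k+1$ can be nonzero, by (i).

For (ii), consider a cell in a layer that is not closed. Let $r$ be its prescribed rail and $r'$ another rail of the cell. If $x_r=1$, then

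$$d_{r'}\ge3C-392-5C/2-3\ge1.$$

In a locked layer $d_r\le1-400+3$, so this case applies.

Suppose instead that $x_r<1$, so that $d_r\ge0$. If $k=-1$, the rewards of $r$ and $r'$ are 8 and 0. Otherwise one of the other two layers is closed, and the remaining one is locked and spells the preceding or following string. All three relevant wires agree with $r$. At most two agree with $r'$, because the gates are bijections. The rewards are thus at least 48 and at most 40. In both cases,

$$d_{r'}\ge d_r+(3C-1)x_r+8-6\ge1.\qquad∎$$

The strict inequalities in (ii) show that nearby complementary pairs also conform to stage $k$. This is what keeps a continuous path on the computation.

*Proof of Theorem 2.3.* Let $\Lambda_1$ bound the absolute row sums of the Hessian of $E$ in $x$. Put $S=\Lambda_1+2\Lambda_1^2+1$ and $\mu_1=1/(4S)$. Set $t=3J[10\theta-7]$ and

$$c_l(\theta)=C\big(\tfrac34-\operatorname{dist}(t,l+3\mathbb Z)\big)-(S+C)\max(7-10\theta,0).$$

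Folding gives a polynomial-size circuit for this clock. Apply Lemma 3.1 with $\eta=1$.

Divide the range of $\theta$ into closed intervals: $I_{-1}=[0,0.7]$, $I_{3J}=[0.8,1]$, and between them the intervals $I_k$ on which $k\le t\le k+1$. For $\mu\le S$ and $\theta\in I_k$, the actual clock suits stage $k$. If also $\theta\le0.6$, every rail has derivative at least $S$.

For $\mu\le\mu_1$, round the rails and their derivatives. By (2), Lemma 4.1 applies to the result. Let $Y$ consist of all solutions with $\mu\ge\mu_1$, together with those with $\mu\le\mu_1$ for which $\theta\in I_k$ and $\hat x$ conforms to stage $k$, for some $k$.

The set $Y$ is closed among the solutions. It is also open, by Lemma 4.1(ii) and (iii), and because all layers are closed near $\mu=\mu_1$. Thus $Y$ contains every barrier path. At the end of such a path $\theta=1$, layer 0 is locked, and it spells $s_{3J}$. So the end answers $\Phi$.

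We next check the Hessian on $Y$. The barrier adds at least $\max(8\mu,g_r^2/\mu)$ to the diagonal entry of rail $r$. This is at least $S$ for every rail when $\mu\ge\mu_1$: use the first bound for $\mu\ge S$, and the second otherwise.

For $\mu\le\mu_1$, it is at least $S$ whenever $|d_r|\ge1$, since then $|g_r|\ge\frac12$. By Lemma 4.1, the remaining rails lie in distinct cells of one layer, and the Hessian of $E$ on them is the identity. Since

$$s^2-2\Lambda_1st+(S-\Lambda_1)t^2\ge\tfrac12(s^2+t^2),$$

the Hessian on all rails is at least $\frac12I$. Lemma 3.1(iii) now gives positive definiteness.

The solutions over a compact interval of positive $\mu$ form a compact set. By the implicit function theorem, $Y$ is a covering of the $\mu$-axis. It has one sheet, since the barrier function is strictly convex for large $\mu$. ∎

## §5. Equal Weights

The preceding clock turns exponentially many times while $\mu$ decreases, and it needs a large weight to do so. We now let $\mu$ oscillate instead. The clock will travel around a triangle of stationary points, which it can enter or leave only when the flag is 1.

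Introduce a parameter $\tau\in[-2,2]$ and three variables $v,a,b$. Set

$$c_0=C(\tfrac78-v-b),\qquad c_1=C(3v-\tau-\tfrac52),\qquad c_2=C(3v+\tau-\tfrac52).$$

Let $\varphi$ be the sum of the four rails of layer 0 that represent flag 1. With $W=10^4nC$ and $U=100W^2$, define

$$f^\tau=\frac U2\Big((a-\tfrac\tau2)^2+(b+\tau+1)^2\Big)+W\Big(v(4a-\tau)-\frac{v^2}2\Big)+v(1-2\varphi-nC)+E(x,c).$$

Regard this as a quadratic polynomial in $\tau$ and all the variables. Let $\Lambda$ be four times the sum of the absolute values of its coefficients, rounded up, and put $\varepsilon=1/(8\Lambda)$. Both $\Lambda$ and the number of variables are polynomial in $n$.

**Proposition 5.1.** *Let $\tau\in[-2,2]$ and the variables move continuously from $\tau=-2$ to $\tau=2$. Suppose the variables remain $\varepsilon$-complementary to $\nabla f^\tau$. Then $x_1$ finishes within $\varepsilon$ of the truth value of $\Phi$. On the way, $(\tau,v)$ comes within $0.02$ in each coordinate of $(-1,1)$, $(1,1)$ and $(0,0)$, in this cyclic order, $J$ times.*

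*Proof.* Round the path and drop the hats. By (2), we obtain a path of *states*: complementary pairs in which $d$ is within $1/4$ of $\nabla f^\tau$. The term $-2v\varphi$ changes a rail derivative by at most 2, so Lemma 4.1 applies.

In every state, $a$ and $b$ are within $5W/U$ of $\max(\tau/2,0)$ and $\max(-\tau-1,0)$, respectively. Hence

$$d_v=W(|\tau|-v)+1-2\varphi+C(X_0-n-3X_1-3X_2)+\zeta,\qquad|\zeta|\le\tfrac12. \tag{3}$$

In particular, $d_v/W$ is within $0.01$ of $|\tau|-v$.

Every state lies on at least one of the five closed *sides* below. The last two columns follow by substitution into the clock, noting that $b\le0.02$ except on the first side.

| Side | Definition | Closed layers | Locked layer |
|---|---|---|---|
| in | $v=0,\ \tau\le0$ | 1, 2 | not required |
| 0 | $d_v=0,\ \tau\le0$ | 2 | 0 if $v\le\frac34$, otherwise 1 |
| 1 | $v=1$ | 0 | 1 if $\tau\le0$, otherwise 2 |
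| 2 | $d_v=0,\ \tau\ge0$ | 1 | 0 if $v\le\frac34$, otherwise 2 |
| out | $v=0,\ \tau\ge0$ | 1, 2 | 0 |

Assign side "in" to stage $-1$, side "out" to stage $3J$, and side $k\bmod3$ to every other stage $k$. The clock suits a stage on its side. Let $Z_k$ be the closed set of states that lie on the side of stage $k$ and conform to that stage.

We claim that a state of $Z_k$ lying on a second side belongs to whichever of $Z_{k-1},Z_{k+1}$ has that side. Side 1 meets only sides 0 and 2, and for these intersections the claim is Lemma 4.1(iii).

At any other intersection, $|\tau|$ and $v$ are at most $0.01$. Layers 1 and 2 are then closed, and layer 0 is locked and spells some $s_{3j}$. Thus $\varphi$ equals its flag, and (3) becomes

$$d_v=W(|\tau|-v)+1-2\varphi+\zeta .$$

There are two cases.

- If $\varphi=0$, then $0<j<J$. The state belongs to $Z_{3j-1}$ or $Z_{3j}$, so $d_v=0$, which forces $v>0$. The two sides are 0 and 2, and the state belongs to both sets.
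- If $\varphi=1$, then $j=0$ or $j=J$. Also $\tau\ne0$, since otherwise $d_v<0$ and $v=1$. For $\tau<0$ the sides are "in" and 0, so $j=0$ and the state lies in $Z_{-1}\cap Z_0$. For $\tau>0$ the sides are 2 and "out", so $j=J$ and it lies in $Z_{3J-1}\cap Z_{3J}$.

This proves the claim.

States near a given state lie only on sides that contain the given state. The claim and Lemma 4.1(ii) therefore show that $Z=\bigcup_kZ_k$ is open among all states. It is also closed.

At $\tau=-2$, equation (3) gives $v=0$, and all three layers are closed. The path thus starts in $Z_{-1}$ and stays in $Z$. At $\tau=2$ the only side is "out", so the path finishes in $Z_{3J}$, with layer 0 spelling $s_{3J}$.

Finally, only consecutive sets $Z_k$ can intersect, because a locked layer spells one string and the strings are distinct. The path must visit the consecutive intersections in order. These include the three corners of the triangle in each of the $J$ revolutions. ∎

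It remains to produce $\tau$ from the barrier. Many variables of weight 1 will do the work of one heavy variable.

*Proof of Theorem 2.4.* Put

$$\kappa=1000/\varepsilon^4,\qquad D=400\kappa/\varepsilon^4,\qquad\gamma=\varepsilon/(2\kappa).$$

Add variables $y_1,\dots,y_D$ and $z_1,\dots,z_D$, and define

$$\nu=\frac1D\sum_i(y_i+1-z_i),\qquad\tau=2-\frac{4\nu}\varepsilon,\qquad f=f^\tau+\gamma\sum_i(y_i-z_i).$$

The total number $N$ of variables is at most $\kappa^2$. Hence $\sqrt N$-ordered points are $\kappa$-ordered.

On the whole cube, $|\tau|\le8/\varepsilon$ and $|\partial f^\tau/\partial\tau|\le4\Lambda/\varepsilon$. The contribution of $f^\tau$ to the derivative in $y_i$ or $z_i$ is therefore at most

$$16\Lambda/(\varepsilon^2D)=\gamma/100.$$

Allow a further perturbation of every derivative by $\gamma/100$. The derivative in each $y_i$, and the negative of the derivative in each $z_i$, then lie in $[0.98\gamma,1.02\gamma]$.

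An ordered path starts with $\nu=1$. It ends at a KKT point, where $y=0$ and all $z_i=1$, so that $\nu=0$. Consider its part after the last moment when $\nu=\varepsilon$. On this part $\tau$ stays in $[-2,2]$ and runs from $-2$ to 2.

Suppose an original variable has derivative greater than $\varepsilon$ in $f^\tau$. Its perturbed derivative exceeds $\kappa$ times that of every $y_i$, so its value is at most $\min_i y_i\le\nu\le\varepsilon$. Comparison with the $z_i$ handles negative derivatives. Proposition 5.1 now gives (i).

For (ii), define

$$H(s)=\frac1D\sum\rho\big(1/(sw)\big),$$

where the sum runs over the weights $w$ of the $2D$ added variables. On a logarithmic barrier path,

$$H\big(\mu/(1.02\gamma)\big)\le\nu\le H\big(\mu/(0.98\gamma)\big).$$

The function $H$ is increasing and $H(s)/s$ is decreasing. Between the corners near $\tau=-1$ and $\tau=1$, the value of $\nu$ changes by a factor greater than $2.9$. Hence $\mu$ changes in the same direction by a factor greater than 2. There are $J\ge2^m$ revolutions, and $N$ is polynomial in $m$.

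Finally, multiply $f$ by a common denominator of its coefficients and by a sufficiently large polynomial in $N$. This gives integer data for which changing every coefficient by at most 1 is within the allowed perturbation. ∎

## §6. Extensions to Bimatrix Games

Let $A$ and $B$ be positive cost matrices. The paths proposed in [16] are given by

$$\text{(G)}\qquad x_j(B_j^Ty-1)=\mu w_j,\qquad y_i(A_ix-1)=\mu w_i',$$

with all factors positive. The weights are determined by a starting point at $\mu=1$.

Write $x=p/\beta$ and $y=q/\alpha$, where $p,q$ are probability vectors, and put $\lambda=\mu\alpha\beta$. Then (G) becomes

$$\text{(H)}\qquad p_j(B_j^Tq-\alpha)=\lambda w_j,\qquad q_i(A_ip-\beta)=\lambda w_i'.$$

These are the equations of Harsanyi's logarithmic games [8], restricted by $\alpha,\beta>0$. For convergence we must show that the path respects this restriction. A positive affine change of costs, which preserves equilibria, puts every game in the range used below.

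**Proposition 6.1.** *Suppose the entries of $A$ and $B$ lie in $[1,1.1]$. For almost every positive $(x^0,y^0)$ with both component sums at least 10, the path* (G) *is a smooth curve. Followed in the direction in which $\mu$ initially decreases, it converges to a point with $\mu=0$ whose normalization is an equilibrium.*

*Proof.* Let $\lambda_0$ be the initial value of $\lambda$, and let $\bar w=\sum_j w_j$. Summing (H) gives

$$\alpha=q^TBp-\lambda\bar w,$$

so $\lambda_0\bar w\in[0.9,1.1]$. This and all the following estimates have counterparts for the other player.

Suppose $\lambda\ge\lambda_0/2$, and allow $\alpha,\beta$ to have either sign. Given $q$, put $u=B^Tq$. The first group of equations determines $p$ and $\alpha<\min_j u_j$. The slacks $u_j-\alpha$ differ by at most $0.1$ and have $p$-average $\lambda\bar w\ge0.45$. So each is at least $0.35$.

At fixed $\lambda$,

$$d\ln p_j=-\frac{du_j-d\alpha}{u_j-\alpha},$$

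where $d\alpha$ is a convex combination of the $du_j$ and $|du_j|\le0.05\|dq\|_1$. Thus $\|dp\|_1\le\frac27\|dq\|_1$. By contraction, (H) has exactly one solution for each $\lambda\ge\lambda_0/2$.

At fixed $q$, the derivative of $\ln p_j$ in $\ln\lambda$ is $1-h/(u_j-\alpha)$, where $h$ is the $p$-harmonic mean of the slacks. Its absolute value is at most $2/7$. Along the unique branch, the derivatives of $p$ and $q$ in $\ln\lambda$ therefore have $\ell_1$-norm at most $2/5$. The derivative of $q^TBp$ is at most $0.04<\lambda\bar w$ in absolute value.

It follows that $\alpha$ and $\beta$ increase as $\lambda$ decreases from $\lambda_0$ to $\lambda_0/2$. In particular, $\mu$ decreases there. For $\lambda\le\lambda_0/2$, we have $\alpha,\beta\ge0.45$ at every solution.

By Sard's theorem, (H) defines a one-dimensional manifold for almost every ray of weights. This holds for almost every starting point as well, since the polynomial map from starting points to weights has a Jacobian determinant that is not identically zero.

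The component through our starting point has one end at $\lambda=\infty$. By uniqueness, the other half cannot return to $\lambda\ge\lambda_0/2$ after leaving that range. Solutions over a compact interval of positive $\lambda$ form a compact set, so this half tends to $\lambda=0$. It has a limit because it is a bounded semialgebraic arc. At the limit, each player uses only strategies of minimum cost. ∎

Call a mixed profile *$\kappa$-monotone* if, for each player, a strategy of strictly greater expected cost has at most $\kappa$ times the probability of a cheaper one. The solutions of (H) are $\kappa$-monotone if each player's weights have ratio at most $\kappa$. Logit equilibria, whose probabilities are proportional to $\exp(-\text{cost}/\lambda)$, are 1-monotone.

**Theorem 6.2.** *From $\Phi$ and an integer $\kappa\ge1$ written in binary, one can construct an $n\times n$ game with costs in $[1,1.1]$ and the following property. Consider any continuous path of $\kappa$-monotone profiles that ends at an equilibrium. Suppose each player's initial probabilities have ratio at most $\kappa$. Then a designated strategy finishes with probability at least $3/n$ if $\Phi$ is true, and at most $1/n$ otherwise.*

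*Proof.* Number the variables of $f^\tau$ from 1 to $r-1$, and let $g_i(\cdot,\tau)$ be its derivatives. Put $g_0=0$ and

$$h=\frac{\varepsilon}{2r\Lambda},\qquad M=\frac{8r\Lambda}h,\qquad\delta=\frac\varepsilon{8r},\qquad\nu_0=\frac\delta\kappa .$$

Each player has $n=4r$ strategies $(i,\sigma,e)$, with $0\le i<r$ and $\sigma,e\in\{0,1\}$. We call $i$ the *block*.

For the first player's mixed strategy $p$, let $P_i$ be the mass of block $i$. Let $\tilde x_i$ be $r$ times the mass of its strategies with $\sigma=1$, and let $\nu(p)$ be the total mass with $e=1$. Define $Q_i$, $\tilde y_i$ and $\nu(q)$ likewise for the second player. Set

$$\tau=2-5\big(\nu(p)/\nu_0+\tilde x_0\big).$$

The expected costs of $(i,\sigma,e)$ are

$$\begin{aligned}
\text{first player, } i\ge1:&\quad MQ_i+\sigma(\tfrac12-\tilde y_i)+e\varepsilon/4,\\
\text{first player, } i=0:&\quad MQ_0+\sigma(\tfrac12-\nu(q)/\nu_0)+e\varepsilon/4,\\
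\text{second player}:&\quad -MP_i+\sigma g_i(\tilde x,\tau)+e\varepsilon/4 .
\end{aligned}$$

They are affine in the opponent's mixed strategy, so they define a bimatrix game. Rescaling the costs into $[1,1.1]$ does not affect monotonicity.

Initially $\nu(p)\ge1/(1+\kappa)>\nu_0$. At the final equilibrium, $\nu(p)=\nu(q)=0$ and $\tilde x_0=0$, so $\tau=2$. Consider the path from the last moment when $\max(\nu(p),\nu(q))=\nu_0$.

Call a strategy *bad* if its cost exceeds the minimum by more than $\varepsilon/4$. The copy with $e=1$ of a cheapest strategy has probability at most $\nu_0$. By monotonicity, every bad strategy has probability at most $\delta$.

The coefficients of $\sigma$ are now bounded in absolute value by $4r\Lambda$. Consequently,

$$Q_i>\min Q+h\ \Rightarrow\ P_i\le4\delta,\qquad P_i<\max P-h\ \Rightarrow\ Q_i\le4\delta .$$

Suppose the second premise held for some $i$, and choose $j$ with $Q_j\ge1/r$. Then $Q_j>\min Q+h$, so $P_j\le4\delta<\max P-h$. This gives $Q_j\le4\delta$, a contradiction.

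Thus every $P_i$ is within $h$ of $1/r$. The first premise is then impossible too, so the same holds for every $Q_i$. The conditional probabilities $x_i=\tilde x_i/(rP_i)$ satisfy $|x_i-\tilde x_i|\le rh$.

Suppose $i\ge1$ and $g_i(x,\tau)>\varepsilon$. Then $g_i(\tilde x,\tau)>\varepsilon/2$. The second player's strategies $(i,1,e)$ are bad, so $\tilde y_i\le2r\delta\le\frac14$. The first player's strategies $(i,1,e)$ are then bad as well, and $x_i\le4r\delta\le\varepsilon$.

If $g_i(x,\tau)<-\varepsilon$, the same argument with $\sigma=0$ gives $\tilde y_i\ge\frac34$ and $x_i\ge1-\varepsilon$. Hence $x$ is $\varepsilon$-complementary to $\nabla f^\tau$.

At the beginning of this part of the path, $\tau<-2$. This is immediate if $\nu(p)=\nu_0$. If $\nu(q)=\nu_0$, the first player's strategies $(0,0,e)$ are bad, so $\tilde x_0\ge0.9$.

Since $\tau\le2$ always, Proposition 5.1 applies after the last visit to $\tau=-2$. At the end, the first player's strategy $(1,1,0)$ has probability $P_1x_1$, which satisfies the stated bounds. ∎

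**Corollary 6.3.** *Computing the equilibrium reached by* (G), *to within less than $1/n$ in each probability, is PSPACE-hard. For any prescribed $\kappa\ge2$, one game per formula serves for all convergent paths whose starting components lie in $[1,\kappa/2]$. Computing the end of a branch of logit equilibria from the uniform profile, to the same accuracy, is also PSPACE-hard.*

*Proof.* For these starting points, each player's slacks have ratio less than 2. The weights therefore have ratio at most $\kappa$, and Theorem 6.2 applies. When $\kappa>2$, almost all of these paths converge by Proposition 6.1.

For logit equilibria take $\kappa=1$. A branch reaching an equilibrium exists by the proof of Proposition 2.1, because the real exponential field is o-minimal [23] and curve selection holds there as well [5]. ∎

Our results concern the points selected by the paths. They do not bound the running time of methods that leave a path and accept another solution. Theorems 2.2 and 2.4 use different instances, and we do not know whether one negative eigenvalue suffices when all weights are equal.
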